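\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Optimal Barrier Parameter for Log-Concave\\ Distributions over Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a convex function $f:K\to[0,M]$ on a convex body $K\subset\R^d$, we ask how small the parameter $\nu$ of a self-concordant barrier for $K$ can be if, on a constant fraction of each Dikin ellipsoid, $f$ may exceed its value at the center only by a constant. Mangoubi and Vishnoi introduced this requirement in order to sample from $\pi\propto e^{-f}$. For $L$-Lipschitz $f$ on a body of radius $R$, they placed the answer between $d+LR$ and $d+L^2R^2$. Our main result is that the optimal worst-case parameter is $\Theta(d+M\sqrt{d\log d})$. For Lipschitz $f$ it is $d+\sqrt d\,LR$, up to a factor $\sqrt{\log d}$, among barriers that obey the determinant inequality used to analyze Dikin walks. We also prove that the Dikin walk of our barrier mixes from a $w$-warm start in $\tilde O(d^2\log\frac w\delta)$ steps for every $f$ and $K$, with no dependence on $L$, $R$ or $M$. The barrier is affine invariant, but it is defined by integrals and we do not claim a faster running time. Technically, we weight the entropic barrier of the cone over $K$ by a power of a concave function derived from $f$.
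\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

We study the following problem. Given a convex body $K\subset\R^d$ and a convex $f:K\to\R$, find a self-concordant barrier for $K$ whose Dikin ellipsoids respect the log-concave distribution $\pi\propto e^{-f}$, and whose parameter is as small as possible.

For $f\equiv0$ the answer is classical. Nesterov and Nemirovski \cite{NN94} showed that every convex body has an $O(d)$-barrier and that the simplex and the cube require parameter $d$. Both their universal barrier and the entropic barrier of Bubeck and Eldan \cite{BE15} are now known to have parameter at most $d$ \cite{LY21,Che21}.

Barriers enter sampling through the Dikin walk \cite{KN12}, which proposes a random point in the Dikin ellipsoid of the current point. For non-uniform $\pi$, the proposal is useful only if $f$ does not increase by much. One can enforce this by shrinking all the ellipsoids \cite{NR17}. Mangoubi and Vishnoi \cite{MV22} instead add a ``soft-threshold'' term of order $L^2\|\theta\|_2^2$ to the barrier when $f$ is $L$-Lipschitz, or $\beta\|\theta\|_2^2$ when $f$ is $\beta$-smooth. Later work kept this quadratic term while lowering the cost of a step \cite{MV24}, changing the underlying barrier \cite{GKMSZ24}, or refining the isoperimetry \cite{JC25}. Kook and Vempala \cite{KV24} take another route and walk in the epigraph of $f$, which requires a suitably regular barrier for the epigraph.

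In \cite[Section 4]{MV22}, the requirement on the ellipsoids is isolated as an axiom, and it is observed that the axiom has a price. If $K\subseteq B(0,R)$, the soft-threshold barrier has parameter $O(d+L^2R^2)$, and there is an instance on which every barrier satisfying the axiom has parameter $\Omega(d+LR)$. This suggests a question that, to our knowledge, has not been pursued:
\begin{quote}
\emph{What is the analogue for log-concave distributions of the Nesterov--Nemirovski bound $\Theta(d)$? In particular, is a quadratic regularizer the cheapest way to encode $f$ in a barrier?}
\end{quote}

\section{Our results}

Our main result determines the optimal parameter, up to an absolute constant, in terms of the dimension and the range of $f$.

Throughout, $d\ge2$, and $c,C>0$ are absolute constants that may change from line to line. For a positive definite matrix $G$ we write $\|h\|_G=\sqrt{h^\top Gh}$. Given a barrier $g$, we write $H=\nabla^2g$ and $\|h\|_\theta=\|h\|_{H(\theta)}$. The Dikin ellipsoid is $E(\theta)=\{\theta+h:\|h\|_\theta<1\}$.

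\begin{definition}[$\nu$-barrier]
A convex $C^3$ function $g:\Int(K)\to\R$ is a $\nu$-barrier if it tends to $+\infty$ at $\partial K$ and, for all $\theta$ and $h$, $|D^3g(\theta)[h,h,h]|\le2\|h\|_\theta^3$ and $|\ip{\nabla g(\theta)}h|\le\sqrt\nu\,\|h\|_\theta$.
\end{definition}

\begin{definition}[Adapted barrier; Property 4.1 of \cite{MV22}]
A barrier is adapted to $f$ if
\[
\Vol\big(E(\theta)\cap\{z\in K:f(z)<f(\theta)+2\}\big)\ge\tfrac14\Vol(E(\theta))\qquad\forall\theta\in\Int(K).
\]
We call it tilt-adapted to $f$ if it is adapted to $f+\ell$ for every linear function $\ell$.
\end{definition}

\noindent The acceptance probability of a Dikin walk also contains a ratio of determinants. In \cite{KN12,MV22} it is controlled through the inequality
\begin{equation}\label{eq:det}
\|\nabla\log\det H(\theta)\|_{H(\theta)^{-1}}\le\kappa\sqrt d\qquad\forall\theta\in\Int(K),
\end{equation}
with $\kappa=O(1)$. The soft-threshold log-barrier is tilt-adapted and satisfies \eqref{eq:det}.

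\begin{theorem}[Optimal parameter of an adapted barrier]\label{thm:main}
Let $M>0$.
\begin{enumerate}
\item For every convex body $K\subset\R^d$ and every convex $f:K\to[0,M]$, the function $g$ in \eqref{eq:g} is a $\nu$-barrier with $\nu\le C(d+M\sqrt{d\log d})$. It is tilt-adapted to $f$ and satisfies \eqref{eq:det} with $\kappa=1$.
\item There are a simplex $K\subset\R^d$ and a convex $f:K\to[0,M]$ such that every $\nu$-barrier adapted to $f$ has $\nu\ge c(d+M\sqrt{d\log d})$.
\end{enumerate}
\end{theorem}

\noindent The lower bound assumes only adaptedness, so \eqref{eq:det} and tilt-adaptedness cost nothing in the worst case. The theorem also shows that a parameter $O(d)$, as for a convex body, can be guaranteed precisely when $M=O(\sqrt{d/\log d})$. We outline the proof in Section \ref{sec:overview} and give it in Section \ref{sec:mainproof}.

\paragraph{Detailed comparison to \cite{MV22}.}
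If $f$ is $L$-Lipschitz and $K\subseteq B(0,R)$, we may subtract a constant from $f$ and take $M=2LR$. The bound $O(d+L^2R^2)$ of \cite[Lemma 4.1]{MV22} is then replaced by $O(d+LR\sqrt{d\log d})$, which is smaller once $LR\gg\sqrt{d\log d}$. The next theorem improves the lower bounds $\Omega(d+LR)$ and $\Omega(d+\sqrt\beta R)$ derived in \cite[Appendix B]{MV22}.

\begin{theorem}[Lipschitz and smooth potentials]\label{thm:lip}
Let $L,\beta,R>0$. Each of the following holds for some polytope $K\subseteq B(0,R)$ and some convex $f$ on $K$.
\begin{enumerate}
\item $f$ is $L$-Lipschitz, and every adapted $\nu$-barrier satisfying \eqref{eq:det} has $\nu\ge c\big(d+\frac{\sqrt d\,LR}{(1+\kappa)^2}\big)$.
\item $f$ is $L$-Lipschitz, every tilt-adapted $\nu$-barrier has $\nu\ge c(d+\sqrt d\,LR)$, and every adapted $\nu$-barrier has $\nu\ge c(d+d^{1/4}LR)$.
\item $f$ is $\beta$-smooth, and every tilt-adapted $\nu$-barrier has $\nu\ge c(d+\beta R^2)$.
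\end{enumerate}
\end{theorem}

\noindent Thus, for Lipschitz potentials and under either extra condition, the optimum is $d+\sqrt d\,LR$ up to a factor $O(\sqrt{\log d})$. For smooth potentials, the bound $O(d+\beta R^2)$ given by the soft threshold is optimal among tilt-adapted barriers. The proof is in Appendix \ref{app}.

\paragraph{A Dikin walk whose mixing time depends only on the dimension.}
The parameter must grow with $M$. The mixing time of the corresponding walk does not. A distribution is $w$-warm if its density with respect to $\pi$ is at most $w$.

\begin{theorem}[Mixing with the optimal barrier]\label{thm:mix}
For every convex body $K\subset\R^d$ and every convex $f:K\to[0,M]$, the Dikin walk of the barrier \eqref{eq:g} (Algorithm \ref{alg}) is reversible with respect to $\pi\propto e^{-f}$ and has spectral gap at least $c/(\gamma d^2)$. Here $\gamma=1$ if $M\ge\sqrt{d\log d}$, and $\gamma=\sqrt{\log d}$ otherwise. From a $w$-warm start it is within total variation distance $\delta\le\frac12$ of $\pi$ after $O(\gamma d^2\log\frac w\delta)$ steps.
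\end{theorem}

\noindent Since $M$ is only an upper bound, one can always arrange $\gamma=1$ at the cost of adding $O(d\log d)$ to $\nu$. The proof is in Section \ref{sec:mixproof}.

The authors of \cite{MV22} ask for an affine-invariant Dikin walk whose cost is independent of $L$, $R$ and $\beta$. Theorem \ref{thm:mix} gives one as far as the number of steps is concerned. For comparison, on a polytope with $m$ facets the soft-threshold walk takes $\tilde O(md+dL^2R^2)$ steps \cite{MV22}, or $\tilde O(md+d\beta\|\Cov(\pi)\|_{\rm op})$ steps \cite{JC25}. Bounds of $\tilde O(d^2)$, with logarithmic dependence on $m$, were recently proved for weighted Dikin walks on polytopes \cite{CK26,Lu26}. Those of \cite{CK26} allow linear $f$, and hence piecewise linear $f$ after passing to the epigraph as in \cite{KV24}. For the uniform distribution, a different type of sampler needs $\tilde O(m)$ iterations \cite{GSTY26}. These algorithms have inexpensive steps, which ours does not. Our bound holds for arbitrary $K$ and $f$, and the walk stays in $K$.

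\section{Overview of proof of Theorem \ref{thm:main} -- Main result}\label{sec:overview}

\paragraph{Weighting the entropic barrier.}
It suffices to show that $f(\theta+h)+f(\theta-h)-2f(\theta)\le1$ for most points $\theta+h$ of $E(\theta)$, because then one of the steps $\pm h$ is acceptable. A first candidate is the Legendre transform of the log-Laplace transform of $e^{-\lambda f}\mathbf 1_K$, for some $\lambda\geq 0$. For $\lambda=0$ this is the entropic barrier. Its inverse Hessian at $\theta$ is the covariance of the exponential tilt of $e^{-\lambda f}\mathbf 1_K$ that has mean $\theta$.

At a typical point of this tilt, the potential is within $O(d)$ of its minimum. By an inequality of Bizeul and Klartag \cite{BK25}, the same is true at a typical point of the Gaussian with the same mean and covariance, once we shrink it by a factor $\sqrt{\log d}$. A typical point of the Dikin ellipsoid is $\sqrt d$ times closer to the center than a Gaussian point. By convexity, the second difference of $\lambda f$ there is $O(\sqrt{d\log d})$. We should therefore take $\lambda\approx\sqrt{d\log d}$.

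\paragraph{Bounding the parameter.}
This candidate still has a parameter that is quadratic in $M$, as one sees from $f=M|\theta|$ on $[-1,1]$. We replace $e^{-\lambda f}$ by $(1-\frac f{2M})^N$ with $N=\lambda M$, which has comparable curvature. Being the $N$th power of a concave function, it extends to a homogeneous log-concave weight on the cone over $K$. Homogeneity then gives the parameter $N+d+1$ directly. Without a weight, the log-Laplace transform of a cone was used as a barrier by G\"uler \cite{Gul96}.

\paragraph{The matching lower bound.}
Let $f$ be $M$ times the gauge of a regular simplex with inradius $1$. A ball that has a quarter of its volume in $\{f<2\}$ has radius $O(\frac1M\sqrt{d/\log d})$, while the vertices are at distance $d$. So the vertices have local norm $\Omega(M\sqrt{d\log d})$ at the center. Sudakov's inequality extends this from balls to all ellipsoids, on average over the vertices. On the other hand, this average is $O(\nu)$ for every $\nu$-barrier.

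\paragraph{Bounding the number of Markov chain steps.}
A $\nu$-barrier gives a Poincar\'e inequality with constant $O(\nu)$, which would leave $M$ in Theorem \ref{thm:mix}. To remove it, we use the whole family of barriers $g_s$ with exponents $s\ge N$. As $s\to\infty$, the gradient of $g_s/s$ converges to that of $-\log(1-\frac f{2M})$, at a speed controlled by the variance of the potential of a log-concave density. Hence we can exchange a small part of the potential of $\pi$ for an average of the $g_s$ while changing its gradient very little. After this exchange the Brascamp--Lieb inequality applies, and gives the constant $O(\gamma d)$.

\section{Sharper bounds and cheaper barriers?}

Theorem \ref{thm:main} is tight, but two gaps remain for Lipschitz potentials. Under \eqref{eq:det} or tilt-adaptedness, our bounds differ by $\sqrt{\log d}$. Under adaptedness alone, the growth in $LR$ is linear, but we only locate its coefficient between $d^{1/4}$ and $\sqrt{d\log d}$. The difficulty is that an ellipsoid stretched along a descent direction of $f$ can be adapted however much $f$ bends across it.

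Like the universal and entropic barriers, our barrier is evaluated by log-concave integration. It would be useful to have explicit barriers with the same parameter for the potentials that occur in private empirical risk minimization.

\section{Barrier and algorithm}

Let $f:K\to[0,M]$ be convex and set $n=d+1$. On $\Int(K)$ define
\[
\rho(\theta)=1-\frac{f(\theta)}{2M}\in[\tfrac12,1],\qquad\omega(\theta)=-\log\rho(\theta).
\]
Then $\rho$ is concave and $\omega$ is convex. The formula $\rho(t\theta,t)=t\rho(\theta)$ extends $\rho$ to a concave function on the cone $\mathcal C=\{(t\theta,t):\theta\in\Int(K),\,t>0\}\subset\R^n$. For $s>0$ let
\[
\Lambda_s(y)=\log\int_{\mathcal C}e^{\ip yx}\rho(x)^s\,\mathrm dx,\qquad
F_s(x)=\sup_y\big(\ip yx-\Lambda_s(y)\big),\qquad g_s(\theta)=F_s(\theta,1),
\]
and let $H_s=\nabla^2g_s$. Our barrier is
\begin{equation}\label{eq:g}
g=C_0\,g_N,\qquad N=M\sqrt{d\log d},
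\end{equation}
where $C_0\ge34$ is an absolute constant fixed in Lemma \ref{lem:second}. Up to an additive constant, the construction commutes with invertible affine maps of $\R^d$.

Let $q_\theta$ be the density of $\mathcal N(\theta,\frac{r^2}dH(\theta)^{-1})$, where $r\le\frac1{40}$ is an absolute constant fixed in Lemma \ref{lem:ratio}.

\begin{algorithm}[h]
\caption{Dikin walk of the barrier $g$}\label{alg}
\KwIn{Oracles for $f$, for $H=\nabla^2g$ and for membership in $\Int(K)$; a point $\theta\in\Int(K)$; $T\in\mathbb N$.}
\For{$i=1,\dots,T$}{
Draw $z\sim q_\theta$\;
\If{$z\in\Int(K)$}{
Set $\theta\leftarrow z$ with probability $\frac12\min\Big(1,\frac{e^{-f(z)}q_z(\theta)}{e^{-f(\theta)}q_\theta(z)}\Big)$\;}
}
Output $\theta$\;
\end{algorithm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\subsection{Tools}

Every $\nu$-barrier for $K$ has $H\succ0$ and $E(\theta)\subseteq\Int(K)$. For $\theta,z\in\Int(K)$ and $t=\|z-\theta\|_\theta$ it satisfies \cite[Chapter 4]{Nes04}
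\begin{align}
&(1-t)^2H(\theta)\preceq H(z)\preceq(1-t)^{-2}H(\theta)\qquad\text{if }t<1,\label{eq:stable}\\
&g(z)\ge g(\theta)+\ip{\nabla g(\theta)}{z-\theta}+t-\log(1+t),\label{eq:growth}\\
&\ip{\nabla g(z)-\nabla g(\theta)}{z-\theta}\ge t^2/(1+t)\ge t-1,\label{eq:mono}\\
&\ip{\nabla g(\theta)}{z-\theta}\le\nu\qquad\text{(also for $z\in\partial K$).}\label{eq:semi}
\end{align}
If $K$ is a simple polytope, then $\nu\ge d$ \cite[Proposition 2.3.6]{NN94}.

If $X$ has a log-concave density proportional to $e^{-V}$ on $\R^k$, then (see \cite{Ngu14,FMW16})
\begin{equation}\label{eq:ent}
\E V(X)\le\inf V+k,\qquad\Var\,V(X)\le k.
\end{equation}
Suppose moreover that $k\ge2$ and that $X$ has mean $0$ and covariance $I$. Then for every symmetric matrix $B$, every (not necessarily symmetric) gauge $\|\cdot\|$, and $\xi\sim\mathcal N(0,I_k)$,
\begin{align}
\Var(X^\top BX)&\le8\|B\|_F^2,\label{eq:quad}\\
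\E\|\xi\|&\le C\sqrt{\log k}\;\E\|X\|.\label{eq:BK}
\end{align}
These are our two deep inputs. Inequality \eqref{eq:quad} is \cite[Theorem 1.2]{Let26}; see also \cite{ChKl26}. Inequality \eqref{eq:BK} is due to Bizeul and Klartag \cite{BK25}, with a constant that \eqref{eq:quad} makes absolute. It is stated in this form in \cite[Theorem 1.2]{Biz26}.

\paragraph{The tilted distributions.}
Integrating along rays shows that $\Lambda_s$ is finite exactly on the open cone $\{y:\ip y{(\theta,1)}<0\ \forall\theta\in K\}$. By the theory of regular exponential families \cite[Chapter 9]{BN78}, $\nabla\Lambda_s$ is a diffeomorphism from this cone onto $\mathcal C$. By the implicit function theorem, $F_s(x)$ is smooth in $(s,x)$.

Given $s$ and $\theta\in\Int(K)$, we write $x=(\theta,1)$ and $y=\nabla F_s(x)$. We let $W$ have density proportional to $e^{-V}$, where
\[
V=-s\log\rho-\ip y\cdot\ \text{ on }\mathcal C,\qquad V=+\infty\ \text{ elsewhere}.
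\]
Then $W$ is log-concave, $\E W=x$, and $\Sigma:=\Cov(W)=\nabla^2\Lambda_s(y)=\nabla^2F_s(x)^{-1}$.

\subsection{Bounding the derivatives}

For a vector $u$ and symmetric matrices $B,B'$ write
\[
D^3g[u,B]=\sum\partial_{ijk}g\;u_iB_{jk},\qquad D^4g[B,B']=\sum\partial_{ijkl}g\;B_{ij}B'_{kl}.
\]
The link between third derivatives of the entropic barrier and variance bounds such as \eqref{eq:quad} is from \cite{LLV20}.

\begin{lemma}\label{lem:deriv}
We have $\|\nabla g_s\|_{H_s^{-1}}^2\le s+n$. At any $\theta$, in coordinates in which $H(\theta)=I$,
\begin{equation}\label{eq:deriv}
|D^3g(\theta)[u,B]|\le\|u\|_2\|B\|_F,\qquad|D^4g(\theta)[B,B']|\le\|B\|_F\|B'\|_F.
\end{equation}
Moreover, $g$ is a $C_0(N+n)$-barrier and satisfies \eqref{eq:det} with $\kappa=1$.
\end{lemma}

\begin{proof}
By homogeneity, $\Lambda_s(ty)=\Lambda_s(y)-(s+n)\log t$. Differentiating twice at $t=1$ gives $y^\top\Sigma y=s+n$. Hence $\ip yh^2\le(s+n)h^\top\Sigma^{-1}h$ for all $h\in\R^n$. Restricting to $h\in\R^d\times\{0\}$ proves the first claim.

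Choose coordinates on $\R^n$ in which $\Sigma=I$ and the first $d$ basis vectors span $\R^d\times\{0\}$. Let $X=W-x$, with third and fourth cumulant tensors $\mathsf T$ and $\mathsf Q$. Differentiating $\nabla^2F_s=(\nabla^2\Lambda_s\circ\nabla F_s)^{-1}$ gives
\[
\partial_{ijk}F_s=-\mathsf T_{ijk},\qquad
\partial_{ijkl}F_s=-\mathsf Q_{ijkl}+\sum_p(\mathsf T_{ijp}\mathsf T_{klp}+\mathsf T_{ikp}\mathsf T_{jlp}+\mathsf T_{ilp}\mathsf T_{jkp}).
\]
By \eqref{eq:quad}, $|\mathsf T[u,B]|=|\Cov(\ip uX,X^\top BX)|\le\sqrt8\,\|u\|_2\|B\|_F$. In particular the matrices $\mathsf T_p=(\mathsf T_{ijp})_{ij}$ satisfy $\sum_p\mathsf T_p^2\preceq8I$.

Let $\|B\|_F=\|B'\|_F=1$. Then $|\mathsf Q[B,B']|=|\Cov(X^\top BX,X^\top B'X)-2\tr(BB')|\le10$. The first product contributes $\sum_p\tr(\mathsf T_pB)\tr(\mathsf T_pB')$, which is at most $8$ in absolute value. Each of the other two contributes $\sum_p\tr(B\mathsf T_pB'\mathsf T_p)$, whose absolute value is at most
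\[
\Big(\sum_p\|B\mathsf T_p\|_F^2\Big)^{1/2}\Big(\sum_p\|B'\mathsf T_p\|_F^2\Big)^{1/2}\le8.
\]
So $F_s$, and therefore $g_s$, satisfies \eqref{eq:deriv} with constants $\sqrt8$ and $34$. Multiplying the function by $C_0$ divides these constants by $\sqrt{C_0}$ and $C_0$. This proves \eqref{eq:deriv}. Taking $B=uu^\top$ gives self-concordance, and taking $B=I$ gives \eqref{eq:det}.

Finally, let $\theta_0\in\partial K$. Choose $a$ with $\ip a{(\theta_0,1)}=0$ and $\ip a\cdot<0$ on $\mathcal C$. Then $\Lambda_s(y+ta)\to-\infty$ as $t\to\infty$, so $F_s(\theta_0,1)=+\infty$. Since $F_s$ is lower semicontinuous, $g\to+\infty$ at $\partial K$.
\end{proof}

\subsection{Bounding the second differences of $f$}

The set $S=\{h\in\R^n:V(x+h)\le V(x)+n\}$ is bounded and convex, and contains $0$ in its interior. Let $\|\cdot\|_S$ be its gauge. By convexity,
\begin{equation}\label{eq:gauge}
V(x+h)-V(x)\le n\|h\|_S\qquad\text{whenever }\|h\|_S<1.
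\end{equation}

\begin{lemma}\label{lem:gauge}
If $Z\sim\mathcal N(0,H_s(\theta)^{-1})$, then $\E\|(Z,0)\|_S\le C\sqrt{\log d}$.
\end{lemma}

\begin{proof}
Convexity gives $\|h\|_S\le\max\{1,(V(x+h)-V(x))/n\}\le1+(V(x+h)-\inf V)/n$. Hence $\E\|W-x\|_S\le2$ by \eqref{eq:ent}. By \eqref{eq:BK}, a vector $Z'\sim\mathcal N(0,\Sigma)$ has $\E\|Z'\|_S\le C\sqrt{\log d}$.

The form $H_s(\theta)$ is the restriction of $\Sigma^{-1}$ to $\R^d\times\{0\}$. So $(Z,0)$ has the law of the $\Sigma^{-1}$-orthogonal projection of $Z'$ onto that subspace. The remaining component of $Z'$ is centered and independent of the projection, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:second}
If $C_0$ is large enough, the following holds for every $\theta\in\Int(K)$ and every linear $\ell$. If $z$ is uniform on $E(\theta)$, or if $z\sim q_\theta$, then
\[
\PP\big(z\in\Int(K)\text{ and }(f+\ell)(z)\le(f+\ell)(\theta)+\tfrac12\big)\ge\tfrac38.
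\]
\end{lemma}

\begin{proof}
Take $s=N$, and put $h=z-\theta$ and $\varepsilon=\sqrt{d\log d}/(4n)<1$. In both cases, Lemma \ref{lem:gauge} and polar coordinates give
\[
\E\|(h,0)\|_S\le C\sqrt{\frac{\log d}{C_0d}}\le\frac\varepsilon8
\]
for large $C_0$. The law of $h$ is symmetric. So with probability at least $\frac34$, both $(h,0)$ and $(-h,0)$ have gauge at most $\varepsilon$.

On this event $\theta\pm h\in\Int(K)$. When we add the two instances of \eqref{eq:gauge}, the linear part of $V$ cancels, and
\[
\omega(\theta+h)+\omega(\theta-h)-2\omega(\theta)\le\frac{2n\varepsilon}N=\frac1{2M}.
\]
Now $\omega=\zeta\circ f$, where $\zeta(t)=-\log(1-\frac t{2M})$ is convex and $\zeta'\ge\frac1{2M}$ on $[0,M]$. Thus $\omega(\theta\pm h)-\omega(\theta)\ge\zeta'(f(\theta))\,(f(\theta\pm h)-f(\theta))$, and it follows that
\[
f(\theta+h)+f(\theta-h)-2f(\theta)\le1.
\]
The same inequality holds for $f+\ell$. Hence at least one of the steps $\pm h$ raises $f+\ell$ by at most $\frac12$. The event is symmetric, so this accounts for at least half of its probability.
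\end{proof}

\subsection{Bounding the parameter from below}

In this subsection $g$ is an arbitrary $\nu$-barrier. We use Lata{\l}a's small-ball inequality \cite{Lat99} in the following form. For a centered Gaussian vector $Z$ and a seminorm $\|\cdot\|$,
\begin{equation}\label{eq:small}
\PP(\|Z\|\le t)\ge\tfrac18\quad\Longrightarrow\quad\E\|Z\|\le Ct.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $Z\sim\mathcal N(0,H(\theta)^{-1})$. If a convex set $P\ni0$ contains a quarter of the volume of $E(\theta)-\theta$, then $\PP(Z\in16\sqrt d\,P)\ge\frac18$.
\end{lemma}

\begin{proof}
Couple $Z$ with a uniform point $h$ of $E(\theta)-\theta$ so that they have the same direction and independent lengths. Then $Z=th$ with $\E t\le\sqrt d\cdot\frac d{d-1}\le2\sqrt d$. Therefore $\PP(t>16\sqrt d)\le\frac18$.
\end{proof}

Identify $\R^d$ with $\{\theta\in\R^n:\sum_i\theta_i=0\}$, and let
\[
K=\{\theta:\max_i\theta_i\le1\},\qquad f(\theta)=M\max_i\theta_i\in[0,M].
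\]
This is a simplex with vertices $v_j=\mathbf 1-ne_j$, and $\sum_jv_j=0$.

\begin{lemma}\label{lem:simplex}
If $g$ is adapted to this $f$, then $a:=\frac1n\sum_j\|v_j\|_{H(0)}\ge cM\sqrt{d\log d}$.
\end{lemma}

\begin{proof}
Let $Z\sim\mathcal N(0,H(0)^{-1})$, $\sigma_i^2=\E Z_i^2$ and $t=32\sqrt d/M$. Adaptedness at $0$ and Lemma \ref{lem:transfer} give $\PP(\max_iZ_i\le t)\ge\frac18$. On this event $\|Z\|_1\le2nt$, because the coordinates sum to zero. So $\sum_i\sigma_i\le Cnt$ by \eqref{eq:small}. By Markov's inequality there is a set $J$ of more than $n/2$ indices $j$ with $\sigma_j\le Ct$ and $\|v_j\|_{H(0)}\le4a$.

Let $Y=\max_{j\in J}Z_j$. The Gaussian Poincar\'e inequality gives $\Var\,Y\le Ct^2$. Since $\PP(Y\le t)\ge\frac18$, Chebyshev's inequality gives $\E Y\le Ct$. On the other hand, for distinct $i,j\in J$, testing with $h=v_j$ shows that
\[
\big(\E(Z_i-Z_j)^2\big)^{1/2}=\sup_{h\neq0}\frac{h_i-h_j}{\|h\|_{H(0)}}\ge\frac n{4a}.
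\]
Sudakov's minoration now gives $\E Y\ge c\frac na\sqrt{\log d}$. Comparing the two bounds on $\E Y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1 follows from Lemmas \ref{lem:deriv} and \ref{lem:second}. For part 2, \eqref{eq:semi} and \eqref{eq:mono} give
\[
\nu\ge\ip{\nabla g(v_j/2)}{v_j/2}\ge\ip{\nabla g(0)}{v_j/2}+\tfrac12\|v_j\|_{H(0)}-1.
\]
Averaging over $j$ yields $\nu\ge a/2-1$. Lemma \ref{lem:simplex} and the bound $\nu\ge d$ complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}\label{sec:mixproof}

We return to the barrier \eqref{eq:g}. A step from $\theta$ moves to $z\in\Int(K)$ with density
\[
p_\theta(z)=\tfrac12\min\big(q_\theta(z),\,e^{f(\theta)-f(z)}q_z(\theta)\big),
\]
and otherwise stays at $\theta$. The chain is lazy and reversible with respect to $\pi$.

\subsection{Bounding the acceptance probability}

\begin{lemma}\label{lem:ratio}
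If $r$ is a small enough constant, then for every $\theta$ and $z\sim q_\theta$, with probability at least $0.98$ we have $z\in\Int(K)$ and $q_z(\theta)\ge\frac12q_\theta(z)$.
\end{lemma}

\begin{proof}
Use coordinates with $H(\theta)=I$, so that $z=\theta+r\xi/\sqrt d$ with $\xi\sim\mathcal N(0,I)$. On the ball $\|\xi\|_2\le20\sqrt d$ we have $\|z-\theta\|_2\le\frac12$. By \eqref{eq:stable}, the bounds \eqref{eq:deriv} then hold at $z$ in the present coordinates, with constants $8$ and $16$.

On this ball let $A(\xi)=H(z)-I$ and $\phi=\tr A$. Derivatives below are with respect to $\xi$, and $A'=\sum_j\xi_j\partial_jA$. From \eqref{eq:deriv},
\[
\|A\|_F,\ \|A'\|_F,\ \|\nabla\phi\|_2\le Cr,\qquad\|\nabla^2\phi\|_F,\ |\Delta\phi|\le Cr^2.
\]
Since $D^3g$ is symmetric, $\sum_j\partial_jA_{ij}=\partial_i\phi$, and the map $\xi\mapsto A\xi$ has Jacobian $A+A'$ and divergence $\phi+\ip\xi{\nabla\phi}$.

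Take a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $\|\xi\|_2\le10\sqrt d$, is supported in $\|\xi\|_2<20\sqrt d$, and has $\|\nabla\chi\|_2\le1/\sqrt d$. Define the vector field
\[
Y=\chi\cdot(A\xi+\nabla\phi).
\]
The bounds above give $\|\nabla Y\|_F\le Cr$. Gaussian integration by parts gives $\E Y=\E[2\chi\nabla\phi+A\nabla\chi]$, which has norm at most $Cr$. By the Gaussian Poincar\'e inequality, $\E\|Y\|_2^2\le Cr^2$. Integrating by parts twice more,
\[
\E\big(\ip\xi Y-\dv Y\big)^2=\E\|Y\|_2^2+\E\tr\big((\nabla Y)^2\big)\le Cr^2.
\]
So for small $r$, with probability at least $0.98$ we have $\|\xi\|_2<10\sqrt d$ and $\ip\xi Y-\dv Y\le1$. On this event $\ip\xi Y-\dv Y=\xi^\top A\xi-\phi-\Delta\phi$, and therefore
\[
2\log\frac{q_z(\theta)}{q_\theta(z)}=\log\det(I+A)-\xi^\top A\xi\ge\phi-\|A\|_F^2-\xi^\top A\xi\ge-1-Cr^2\ge-2\log2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:overlap}
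There is $\eta=c/\sqrt d\le\frac12$ such that $\int\min(p_\theta,p_{\theta'})\ge\frac1{36}$ whenever $\|\theta-\theta'\|_\theta\le\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:stable} and the formula for the relative entropy of two Gaussians, $D_{\rm KL}(q_{\theta'}\|q_\theta)\le Cd\eta^2/r^2$. By Pinsker's inequality we can choose $c$ so that $\|q_\theta-q_{\theta'}\|_{\rm TV}\le0.01$. The rest of the argument is symmetric in the two points, so assume $f(\theta)\le f(\theta')$.

Consider the set of $z\in\Int(K)$ with $f(z)\le f(\theta)+\frac12$, $q_z(\theta)\ge\frac12q_\theta(z)$ and $q_z(\theta')\ge\frac12q_{\theta'}(z)$. By Lemmas \ref{lem:second} and \ref{lem:ratio}, its mass under $\min(q_\theta,q_{\theta'})$ is at least $\frac38-0.05\ge\frac14$. On this set $\min(p_\theta,p_{\theta'})\ge\frac14e^{-1/2}\min(q_\theta,q_{\theta'})$.
\end{proof}

\subsection{Bounding the Poincar\'e constant}

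Throughout this subsection $v$ is a bounded, locally Lipschitz function on $\Int(K)$. The Brascamp--Lieb inequality \cite{BL76} says that if $G=\nabla^2\Gamma\succ0$ and $U-\Gamma$ is convex, then $\mu\propto e^{-U}$ satisfies $\Var_\mu v\le\E_\mu\|\nabla v\|_{G^{-1}}^2$. A standard change of weight allows a perturbation of $U$.

\begin{lemma}\label{lem:BL}
Let $\mu\propto e^{-U}$ be a distribution on $\Int(K)$. Let $\Gamma$ be smooth with $G=\nabla^2\Gamma\succ0$, and let $\psi$ be locally Lipschitz. If $U+\psi-\Gamma$ is convex and $\|\nabla\psi\|_{G^{-1}}\le1$ a.e., then $\Var_\mu v\le4\,\E_\mu\|\nabla v\|_{G^{-1}}^2$.
\end{lemma}

\begin{proof}
The measure $e^{-U-\psi}$ is finite because $U+\psi$ is convex on a bounded set. Choose $b\in\R$ so that $(v-b)e^{\psi/2}$ has mean zero under it. The Brascamp--Lieb inequality for this function and this measure reads
\[
\E_\mu(v-b)^2\le\E_\mu\big\|\nabla v+\tfrac12(v-b)\nabla\psi\big\|_{G^{-1}}^2.
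\]
Take square roots, use the triangle inequality, and move the term $\frac12(\E_\mu(v-b)^2)^{1/2}$ to the left.
\end{proof}

\begin{lemma}\label{lem:family}
For all $s>0$ and almost every $\theta$,
\[
\big\|\partial_s\nabla(g_s/s)\big\|_{H_s^{-1}}\le\frac{\sqrt n}{s^2},\qquad\big\|\nabla(g_s/s-\omega)\big\|_{H_s^{-1}}\le\frac{D}{s},
\]
where $D=Cn\sqrt{\log d}$.
\end{lemma}

\begin{proof}
By the envelope theorem, $\partial_sF_s(x)=-\E\log\rho(W)$. The gradient in $x$ of the expectation of a fixed function of $W$ is $\Sigma^{-1}$ times its covariance with $W$. Also $\nabla F_s=y=\Sigma^{-1}\Cov(W,\ip yW)$. Hence
\[
s^2\,\partial_s\nabla(F_s/s)=s\nabla\partial_sF_s-\nabla F_s=\Sigma^{-1}\Cov(W,V(W)).
\]
The inner product of this vector with $h$ is $\Cov(\ip{\Sigma^{-1}h}W,V(W))\le\sqrt n\,\|h\|_{\Sigma^{-1}}$, by \eqref{eq:ent}. Restricting to $h\in\R^d\times\{0\}$ proves the first bound.

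Now let $f$ be differentiable at $\theta$, and let $b=s\nabla\omega(\theta)-\nabla g_s(\theta)$. This is the gradient of $V(\cdot,1)$ at $\theta$, so \eqref{eq:gauge} gives $\max(\ip bh,0)\le n\|(h,0)\|_S$ for all $h\in\R^d$. Taking the expectation over $h\sim\mathcal N(0,H_s^{-1})$ and using Lemma \ref{lem:gauge} gives $\|b\|_{H_s^{-1}}\le D$.
\end{proof}

The case $k=0$ of the next lemma bounds the Poincar\'e constant by the barrier parameter; compare \cite{Ngu14,GSTY26}. What we need beyond this is the improvement as $k$ grows.

\begin{lemma}\label{lem:k}
Let $k\ge0$ be an integer. If $\mu\propto e^{-U}$ and $U-k\omega$ is convex, then
\[
\Var_\mu v\le C\Big(d+\frac N{k+1}\Big)\E_\mu\|\nabla v\|_{H^{-1}}^2.
\]
\end{lemma}

\begin{proof}
For $k=0$, apply Lemma \ref{lem:BL} with $\psi=\Gamma=g_N/(N+n)$, which is allowed by Lemma \ref{lem:deriv}.

For $k\ge1$, let $\lambda=\min(k,\frac N{13n})$ and let $N'>N$. Define a measure $\mathfrak m$ of total mass $\lambda$ on $[N,N']$ as follows. It has an atom $\lambda/3$ at $N$. On $(N,N')$ it has density $\alpha(s)=\frac\lambda6\sqrt N\,s^{-3/2}$, whose integral is at most $\lambda/3$. The remaining mass, at least $\lambda/3$, sits at $N'$. Put
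\[
\Gamma=\int\frac{g_s}s\,\mathfrak m(\mathrm ds),\qquad\psi=\Gamma-\lambda\omega=\int\Big(\frac{g_s}s-\omega\Big)\mathfrak m(\mathrm ds).
\]
Then $U+\psi-\Gamma=(U-k\omega)+(k-\lambda)\omega$ is convex. Use the second bound of Lemma \ref{lem:family} at $N'$ and integrate the first. For every $h$,
\[
|\ip{\nabla\psi}h|\le\lambda\int_N^{N'}\frac{\sqrt n}{s^2}\|h\|_{H_s}\,\mathrm ds+\frac{\lambda D}{N'}\|h\|_{H_{N'}}.
\]
Meanwhile $G=\nabla^2\Gamma$ satisfies
\[
\|h\|_G^2\ge\int_N^{N'}\frac{\alpha(s)}s\|h\|_{H_s}^2\,\mathrm ds+\frac\lambda{3N'}\|h\|_{H_{N'}}^2.
\]
By Cauchy--Schwarz,
\[
\|\nabla\psi\|_{G^{-1}}^2\le\int_N^\infty\frac{\lambda^2n}{s^3\alpha(s)}\,\mathrm ds+\frac{3\lambda D^2}{N'}=\frac{12\lambda n}N+\frac{3\lambda D^2}{N'},
\]
which is at most $1$ for large $N'$. So Lemma \ref{lem:BL} applies. The atom at $N$ gives $G\succeq\frac\lambda{3N}H_N$, and $N/\lambda\le N/k+13n$.
\end{proof}

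The function $f-k\omega$ need not be convex for any $k\ge1$. We therefore write $\pi$ as a mixture of distributions to which Lemma \ref{lem:k} applies.

\begin{lemma}\label{lem:poincare}
$\Var_\pi v\le C\gamma d\;\E_\pi\|\nabla v\|_{H^{-1}}^2$.
\end{lemma}

\begin{proof}
If $M\le\sqrt d$, Lemma \ref{lem:k} with $k=0$ suffices, since $N\le d\sqrt{\log d}$. So assume $M>\sqrt d$.

Let $\tau=\min(\frac12,\frac M{8d})$ and $a=2M\tau$. Draw $X\sim\pi$, and then draw $J$ from the Poisson distribution with mean $a\rho(X)=a-\tau f(X)$. Given $J=k$, the point $X$ has law
\[
\pi_k\propto e^{-U_k},\qquad U_k=(1-\tau)f+k\omega.
\]
The potential $U_k$ is a function of $f$ with slope at least $\frac12$. So \eqref{eq:ent} gives $\Var_{\pi_k}f\le4d$, that is, $\Var_{\pi_k}\rho\le d/M^2$.

We claim that
\begin{equation}\label{eq:corr}
\Var\big(\E[v(X)\mid J]\big)\le\tfrac12\Var_\pi v.
\end{equation}
Let $\mathcal A\phi=\E[\phi(J)\mid X]$ and $\mathcal Q=\mathcal A^*\mathcal A$. If $\phi:\mathbb Z_{\ge0}\to\R$ is $1$-Lipschitz, then $\mathcal A\phi=\Phi(\rho(X))$ for an $a$-Lipschitz function $\Phi$. Since $\pi_{k+1}\propto\rho\,\pi_k$,
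\[
|\mathcal Q\phi(k+1)-\mathcal Q\phi(k)|=\frac{|\Cov_{\pi_k}(\Phi(\rho),\rho)|}{\E_{\pi_k}\rho}\le\frac{2ad}{M^2}\le\frac12.
\]
Thus $\mathcal Q$ halves Lipschitz constants. For centered $1$-Lipschitz $\phi$ it follows that $\|\mathcal Q^j\phi\|_{L^2}\le2^{-j}\sqrt{\Var J}$ for all $j$. The operator $\mathcal Q$ is positive and self-adjoint, so the spectral measure of such a $\phi$ is supported in $[0,\frac12]$. Lipschitz functions are dense in $L^2$, so $\mathcal Q$ has norm at most $\frac12$ on centered functions. Hence $\mathcal A^*$ has norm at most $2^{-1/2}$ on centered functions, which is \eqref{eq:corr}.

By \eqref{eq:corr}, the law of total variance and Lemma \ref{lem:k},
\[
\Var_\pi v\le2\,\E\,\Var(v(X)\mid J)\le C\,\E\Big[\Big(d+\frac N{J+1}\Big)\|\nabla v(X)\|_{H(X)^{-1}}^2\Big].
\]
Finally, $\E[\frac1{J+1}\mid X]\le\frac1{a\rho(X)}\le\frac1{M\tau}$, and
\[
\frac N{M\tau}\le\sqrt{d\log d}\,\Big(2+\frac{8d}M\Big)\le C\gamma d.\qedhere
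\]
\end{proof}

\subsection{Bounding the spectral gap}

Passing from Lemma \ref{lem:poincare} through the conductance would square the bound. We compare the two Dirichlet forms directly, by a level-set argument. For other direct comparisons of this type see \cite{Transfer}.

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $u$ be bounded and measurable, and put
\[
\sigma(\theta)=6\Big(\int(u(z)-u(\theta))^2p_\theta(z)\,\mathrm dz\Big)^{1/2}.
\]
Then $\E_\pi\sigma^2=72\,\mathcal E(u,u)$, where $\mathcal E$ is the Dirichlet form of the chain. Let $\mathrm{dist}$ be the Riemannian distance of the metric $H$. If $\mathrm{dist}(\theta,\theta')\le\eta/4$, then $\|\theta-\theta'\|_\theta\le\eta$ by \eqref{eq:stable}. In that case Lemma \ref{lem:overlap} and the triangle inequality in $L^2(\min(p_\theta,p_{\theta'}))$ give
\begin{equation}\label{eq:close}
|u(\theta)-u(\theta')|\le\sigma(\theta)+\sigma(\theta').
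\end{equation}

For $t\in\R$ let $S_t=\{u-\sigma>t\}$ and $\chi_t=\max\{0,\,1-\frac4\eta\mathrm{dist}(\cdot,S_t)\}$. Then $\chi_t=1$ on $S_t$, and $\chi_t=0$ on $\{u+\sigma<t\}$ by \eqref{eq:close}. A locally Lipschitz function has zero gradient almost everywhere on each of its level sets. Therefore
\[
\|\nabla\chi_t\|_{H^{-1}}\le\tfrac4\eta\,\mathbf 1\{|u-t|\le\sigma\}\quad\text{a.e.}
\]
Choose $b\ge\sup(|u|+\sigma)$ and set $v=-b+\int_{-b}^b\chi_t\,\mathrm dt$. This function is bounded and locally Lipschitz, and $|v-u|\le\sigma$. By Fubini's theorem, $\|\nabla v\|_{H^{-1}}\le8\sigma/\eta$ a.e. Lemma \ref{lem:poincare} now gives
\[
\Var_\pi u\le2\,\E_\pi\sigma^2+2\Var_\pi v\le C\Big(1+\frac{\gamma d}{\eta^2}\Big)\E_\pi\sigma^2\le C\gamma d^2\,\mathcal E(u,u).
\]
This is the claimed spectral gap. The chain is lazy, so after $T$ steps from a $w$-warm start its total variation distance from $\pi$ is at most $\sqrt w\,(1-\frac c{\gamma d^2})^T$.
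\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:lip}}\label{app}

Here $g$ is an arbitrary $\nu$-barrier. All the polytopes below are simple, so $\nu\ge d$ throughout.

\begin{lemma}\label{lem:cube}
Let $K=[-b,b]^d$ and $0<a\le b/2$. Let $X$ be uniform on $[-a,a]^d$ and put $U=\frac1d\E\ip{\nabla g(X)}X$. Then
\[
U\ge ca^2\exp\Big(\frac1d\,\E\log\det H(X)\Big)\qquad\text{and}\qquad\nu\ge\frac{b}{2a}\,dU.
\]
\end{lemma}

\begin{proof}
Integration by parts gives $U=\frac1d\sum_i\E\big[\frac{a^2-X_i^2}2H_{ii}(X)\big]$. Apply Jensen's inequality to the logarithm, and then Hadamard's inequality $\prod_iH_{ii}\ge\det H$. Since $\E\log(1-X_1^2/a^2)$ is a finite absolute constant, this gives the first bound. For the second, take the expectation of \eqref{eq:semi} with $\theta=X$ and $z=\frac baX$.
\end{proof}

We also use a comparison of volumes. If a Euclidean ball of radius $t$ contains a quarter of $E(\theta)$, then $\det H(\theta)^{-1/2}\le4t^d\le(2t)^d$.

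\paragraph{Part 1: Lipschitz $f$ with the determinant inequality.}
Let $K=[-b,b]^d$ with $b=R/\sqrt d$, and let $f=L\|\theta\|_2$. Up to scaling, this is the example of \cite[Appendix B]{MV22}. Put $a=4/L$. If $a>b/2$, then $\sqrt d\,LR<8d\le8\nu$ and we are done. So assume $a\le b/2$.

Adaptedness at $0$ gives $\det H(0)\ge a^{-2d}$. By \eqref{eq:det} and Cauchy--Schwarz,
\[
\log\frac{\det H(0)}{\det H(X)}\le\kappa\sqrt d\int_0^1\|X\|_{tX}\,\mathrm dt\le\kappa\sqrt{d\,\ip{\nabla g(X)-\nabla g(0)}X}.
\]
Since $\E X=0$, the right side has expectation at most $\kappa d\sqrt U$. Lemma \ref{lem:cube} gives $U\ge ce^{-\kappa\sqrt U}$, so $U\ge c/(1+\kappa)^2$. Its second bound then gives $\nu\ge c\sqrt d\,LR/(1+\kappa)^2$.

\paragraph{Part 2: Lipschitz $f$ without the determinant inequality.}
Let $K$ be a simple polytope with $B(0,R/2)\subseteq K\subseteq B(0,R)$, and let $f=L\|\theta\|_1/\sqrt d$. Let $c_1\le\frac12$ be a small constant and put $a=1/(c_1L)$. Set $k=\lceil d/2\rceil$ in the tilt-adapted case and $k=\lceil c_1\sqrt d\rceil$ in the adapted case. We show that $\nu\ge c\sqrt k\,LR$. We may assume $R\ge4a\sqrt k$, since otherwise $\sqrt k\,LR\le Ck\le C\nu$.

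Let $p\in\{0,\pm a\}^d$ have fewer than $k$ nonzero coordinates, and let $J$ be its set of zero coordinates. Then $|J|\ge d/2$. We claim that a quarter of the points $p+h$ of $E(p)$ satisfy
\[
\sum_{i\in J}|h_i|\le3c_1a\sqrt d.
\]
In the adapted case, $f(p+h)<f(p)+2$ implies $\sum_J|h_i|\le\|p\|_1+2\sqrt d/L\le3c_1a\sqrt d$. In the tilt-adapted case, use the function $f-L\ip{\mathrm{sign}(p)}\cdot/\sqrt d$. It vanishes at $p$ and is at least $L\sum_J|h_i|/\sqrt d$ at $p+h$, which again gives the claim.

By Lemma \ref{lem:transfer} and \eqref{eq:small},
\[
\sum_{i\in J}\sqrt{(H(p)^{-1})_{ii}}\le Cc_1ad\le ad/2
\]
for small $c_1$. Hence some $i\in J$ has $H_{ii}(p)\ge1/(H(p)^{-1})_{ii}\ge a^{-2}$. By \eqref{eq:growth}, one of the two points $p\pm ae_i$ has $g$-value at least $g(p)+1-\log2\ge g(p)+\frac14$.

Start at $0$ and make $k$ such moves. We reach a point $p$ with $\|p\|_2=a\sqrt k$ and $\ip{\nabla g(p)}p\ge g(p)-g(0)\ge k/4$. Applying \eqref{eq:semi} with $z=Rp/(2\|p\|_2)$ gives
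\[
\nu\ge\frac k4\Big(\frac R{2a\sqrt k}-1\Big)\ge\frac{c_1}{16}\sqrt k\,LR.
\]

\paragraph{Part 3: smooth $f$.}
Let $K=[-b,b]^d$ with $b=R/\sqrt d$, and let $f=\frac\beta2\|\theta\|_2^2$. For each $\theta$, adaptedness to $f-\beta\ip\theta\cdot$ puts a quarter of $E(\theta)$ in the ball $B(\theta,2/\sqrt\beta)$. So $\det H\ge(\beta/16)^d$ everywhere. Lemma \ref{lem:cube} with $a=b/2$ gives $\nu\ge dU\ge c\,db^2\beta=c\beta R^2$. \qed

\end{document}
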